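# Blow-up profiles under linear feedback for the mass-critical focusing nonlinear Schrödinger equation on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the focusing cubic Schrödinger equation on a smooth bounded planar domain, in closed loop with a linear feedback $-ia\psi$. By a blow-up profile we mean a solution whose whole mass concentrates at finitely many interior points, with exactly the ground state mass at each, and which stays bounded in $H^2$ away from them. The classical profiles of the free equation blow up like $(T-t)^{-1}$. We show that a smooth damping, however strong, admits profiles at any prescribed points where it is positive, in short time and with the new speed $(T-t)^{-3/4}$. Conversely, every profile has this speed at such a point, with an explicit constant. Finally, when bounded time-dependent gains of either sign are allowed, the power rates $(T-t)^{-\alpha}$ realized by profiles are exactly those with $\alpha\ge3/4$.

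## 1 Introduction

### 1.1 The mass-critical focusing equation and its blow-up profiles

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain, let $\omega\subset\Omega$ be open, and put $\mathcal H=H^2(\Omega)\cap H^1_0(\Omega)$. Consider the control system
$$i\partial_t\psi+\Delta\psi=-|\psi|^2\psi+v\mathbf 1_\omega\ \text{ in }(0,T)\times\Omega,\qquad \psi=0\ \text{ on }(0,T)\times\partial\Omega. \tag{1.1}$$
Denote by $Q$ the positive radial $H^1$ solution of $-\Delta Q+Q=Q^3$ in $\mathbb R^2$, and set
$$M=\int Q^2=\int|\nabla Q|^2,\qquad Y=\int|y|^2Q^2,\qquad \tau=T-t.$$
Throughout, $x_1,\dots,x_n$ are distinct points of $\Omega$ and $B_k=B(x_k,r)$. The radius is small enough for the closed balls $\overline B(x_k,2r)$ to be disjoint and contained in $\Omega$. We fix $\chi_k\in C_c^\infty(B(x_k,2r);[0,1])$ equal to $1$ on $B_k$.

For $v=0$, Burq, Gérard and Tzvetkov [BGT03] ($n=1$) and Godet [God11] constructed solutions with $\|\nabla\psi(t)\|_{L^2}\simeq\tau^{-1}$ which are profiles in the following sense.

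**Definition 1.1.** A solution $\psi\in C([0,T);\mathcal H)$ is a *blow-up profile* at $x_1,\dots,x_n$ if

* **(P1)** $|\psi(t)|^2\rightharpoonup M\sum_k\delta_{x_k}$ as measures on $\overline\Omega$ when $t\to T$;
* **(P2)** for every $r'>0$, $\psi(t)$ is bounded in $H^2(\Omega\setminus\bigcup_k\overline B(x_k,r'))$.

Gagnon and Le Balc'h [GL25] prevent the blow-up of these free profiles when $\omega$ contains the points $x_k$. Their nonlinear feedback cancels the cubic term near the $x_k$ and makes the state follow an exponentially damped copy of the profile. This suggests asking what a genuine damping does. *Do blow-up profiles survive under the plain feedback $v=-ia\psi$, and which speeds can such a feedback impose on them?*

### 1.2 Blow-up profiles under linear feedback

A *bounded gain* is a bounded continuous map $a:[0,T)\to C^2(\overline\Omega;\mathbb R)$. The closed-loop system is
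$$i\partial_t\psi+\Delta\psi+|\psi|^2\psi+ia\psi=0\ \text{ in }(0,T)\times\Omega,\qquad \psi=0\ \text{ on }(0,T)\times\partial\Omega. \tag{1.2}$$
Since $\mathcal H$ is an algebra, (1.2) is locally well posed in $\mathcal H$ in both time directions, and a solution persists while its $H^2$ norm is bounded. For $A>0$, let
$$C_*(A)=\Big(\frac{3MY}{128A}\Big)^{1/4}.$$

The first result says that no smooth damping removes the profiles.

**Theorem 1.2.** *Let $a\in C^\infty(\overline\Omega;\mathbb R)$ be independent of time. Assume that for each $k$, either $a(x_k)>0$ or $x_k\notin\operatorname{supp}a$. Then for every small enough $T>0$, (1.2) has a blow-up profile at $x_1,\dots,x_n$ such that, as $t\to T$,*
$$\|\nabla\psi(t)\|_{L^2(B_k)}\sim\begin{cases}C_*(a(x_k))\,(T-t)^{-3/4}&\text{if }a(x_k)>0,\\ \sqrt M\,(T-t)^{-1}&\text{if }x_k\notin\operatorname{supp}a.\end{cases}$$

The second result says that no other speed is possible at a damped point. It needs no a priori bound on the speed or on the energy.

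**Theorem 1.3.** *Let $a\in C^2(\overline\Omega;\mathbb R)$ be independent of time, and let $\psi$ be any blow-up profile of (1.2) at $x_1,\dots,x_n$. Then $a(x_k)\ge0$ for every $k$. If $a(x_k)>0$, then*
$$\lim_{t\to T}(T-t)^{3/4}\|\nabla\psi(t)\|_{L^2(B_k)}=C_*(a(x_k)).$$
*In that case, with $\lambda(t)=\big(\frac{128Ma(x_k)}{3Y}\big)^{1/4}(T-t)^{3/4}$ and suitable phases $\gamma(t)$,*
$$e^{-i\gamma(t)}\lambda(t)\,(\chi_k\psi)(t,x_k+\lambda(t)\,\cdot)\to Q\quad\text{in }H^1(\mathbb R^2).$$

The third result determines the power rates that a bounded gain can produce.

**Theorem 1.4.**

1. *Let $a$ be a bounded gain and $\psi$ a blow-up profile of (1.2). If $a(t,x_k)\le A$ for $t$ near $T$, with $A>0$, then*
$$\limsup_{t\to T}\,(T-t)^{3/4}\|\nabla\psi(t)\|_{L^2(B_k)}\ge C_*(A).$$
2. *Let $\alpha\ge3/4$ and $x_1,\dots,x_n\in\omega$. For every small enough $T>0$, there are a bounded gain supported in $\omega$, a blow-up profile of (1.2) at these points, and $c>0$ such that $\|\nabla\psi(t)\|_{L^2(B_k)}\sim c\,(T-t)^{-\alpha}$ for all $k$.*

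By Theorem 1.2, the constant in part 1 is optimal. It is attained by holding the gain at its largest allowed value.

### 1.3 Comments and related results

* **The damped equation.** For constant $a>0$ on $\mathbb R^d$, $d\le4$, Darwich [Dar12] proved global existence when $\|\psi_0\|_{L^2}\le\|Q\|_{L^2}$ and constructed log-log blow-up above this mass. Dinh [Din21] gave virial criteria for blow-up. Hu, Lee and Zheng [HLZ23] point out that minimal mass blow-up, in the sense of the initial mass, therefore disappears. They also note the bound $T\le a^{-1}\log(\|\psi_0\|_{L^2}/\|Q\|_{L^2})$ on blow-up times. Here the mass is minimal at the *final* time: for constant $a$ and $n=1$, our solutions satisfy this relation with equality. To our knowledge, the log-log law was the only rate previously established under a linear damping that is positive at the blow-up point.

* **Minimal blow-up in other settings.** Without damping, minimal solutions on $\mathbb R^d$ were classified by Merle [Mer93], and Banica [Ban04] proved the lower bound $c\,\tau^{-1}$ on planar domains. The rate $\tau^{-1}$ persists for suitable inhomogeneous nonlinearities [RS11], and for several bubbles under lower order perturbations that are flat at the blow-up points [SZ20]. Other rates arise for a double power nonlinearity [LMR16], where mass and energy are conserved. Neither is conserved here, and the proof of Theorem 1.3 shows that the energy of a damped bubble tends to $+\infty$ like $\tau^{-1/2}$.

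* **Regularity of the control.** The gain in Theorem 1.4(2) has size $\tau^{4\alpha-3}$. It damps for $\alpha<1$, vanishes for $\alpha=1$, and amplifies for $\alpha>1$. The profile satisfies $\|\psi\|_{H^2}\lesssim\tau^{-2\alpha}$, so for $\alpha\ge3/2$ the control $-ia\psi$ lies in the class $L^\infty(0,T;\mathcal H)$ used in [GL25].

* **Scope.** The initial data that we construct depend on the gain. Both (P1) and (P2) are hypotheses in Theorems 1.3 and 1.4(1). We do not study uniqueness of profiles, and Theorem 1.3 gives no rate at a point where $a(x_k)=0$.

### 1.4 Strategy of the proofs of the main results

**The formal law.** In the modulation theory of Fibich and Papanicolaou [FP99], applied to damping in [Fib01], a bubble of width $\lambda$ has excess mass $-\frac Y4\lambda^3\lambda''$. For a profile, this is the mass $2a(x_k)M\tau$ that remains to be dissipated. The function $\lambda$ of Theorem 1.3 solves the resulting equation.

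**Existence.** We build bubbles that solve (1.2) up to $O(\tau^\infty)$, then correct them by the backward compactness method of Merle [Mer90]. As in [RS11, LMR16], the uniform bounds come from a linearized energy. Since the error is flat, an estimate with polynomial loss is enough.

**Rigidity.** The lower bound refines the variance argument of [Ban04]. For Theorem 1.3, the main tool is the monotonicity formula (2.21), which plays the part of the pseudo-conformal law in [Mer93]. It gives the exponent. A virial identity at the intermediate scale $\tau^{1/2}$ then gives the constant.

## 2 Proof of the main results

We write $(f,g)=\operatorname{Re}\int f\bar g$ and $\|f\|=\|f\|_{L^2}$. A prime denotes $d/dt$, and $\mathcal S$ is the Schwartz space on $\mathbb R^2$. All estimates are for small $\tau$.

### 2.1 Useful lemmas

Let
$$L_+=-\Delta+1-3Q^2,\quad L_-=-\Delta+1-Q^2,\quad Lf=L_+\operatorname{Re}f+iL_-\operatorname{Im}f,\quad \Lambda Q=Q+y\cdot\nabla Q.$$
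By [Wei85, Kwo89], $L_-\ge0$ with $\ker L_-=\mathbb RQ$, and $L_+\ge0$ on $Q^\perp$ with $\ker L_+=\operatorname{span}(\partial_1Q,\partial_2Q)$. Direct computation gives
$$L_+\Lambda Q=-2Q,\qquad L_-(|y|^2Q)=-4\Lambda Q,\qquad L_-(y_jQ)=-2\partial_jQ, \tag{2.1}$$
and $(\Lambda Q,Q)=0$, $(\Lambda Q,|y|^2Q)=-Y$, $(\Lambda Q,\Delta Q)=-M$.

If a real $F\in\mathcal S$ is orthogonal to $\ker L_\pm$, then $L_\pm f=F$ has a solution in $\mathcal S$. This follows from the Fredholm alternative, elliptic regularity and the decay of $Q$. Let $\rho_1\in\mathcal S$ solve $L_+\rho_1=|y|^2Q/4$. By (2.1), $(\rho_1,Q)=Y/8$.

The next two lemmas are essentially classical, and their proofs are recalled in the Appendix.

**Lemma 2.1.** *Let $Z=|y|^2Q$ or $Z=\Delta Q$. There are $c,C>0$ such that for all $f\in H^1(\mathbb R^2)$,*
$$(Lf,f)\ge c\|f\|_{H^1}^2-C\big[(f,Q)^2+(f,iQ)^2+(f,Z)^2+|(f,yQ)|^2\big].$$

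For $u\in H^1(\mathbb R^2)\setminus\{0\}$, the sharp Gagliardo–Nirenberg inequality [Wei83] states that
$$H(u):=\frac12\|\nabla u\|^2-\frac{M}{4\|u\|^2}\|u\|_{L^4}^4\ge0 .$$

**Lemma 2.2.** *Let $u\in H^1(\mathbb R^2)\setminus\{0\}$.*

1. *(Banica's inequality.) For every real vector field $X$,*
$$\Big|\int X\cdot\operatorname{Im}(\bar u\nabla u)\Big|^2\le2H(u)\int|X|^2|u|^2 .$$
2. *With $\lambda=\|u\|/\|\nabla u\|$, there are $\gamma\in\mathbb R$ and $z\in\mathbb R^2$ such that*
$$u=\frac{\|u\|}{\sqrt M}\,\frac{e^{i\gamma}}\lambda\,(Q+\varepsilon)\Big(\frac{\cdot-z}\lambda\Big),\qquad\|\varepsilon\|_{H^1}^2\le C\frac{H(u)}{\|\nabla u\|^2}, \tag{2.2}$$
*where $C$ is universal.*

### 2.2 Approximate bubbles

Given $\lambda(t)>0$ and $z(t)\in\mathbb R^2$, put $y=(x-z)/\lambda$ and
$$\mathcal Tf=\lambda^{-1}e^{i\Phi}f(y),\qquad\Phi=\gamma+\frac{z'\cdot(x-z)}2+\frac{\lambda'|x-z|^2}{4\lambda},\qquad\gamma'=\frac1{\lambda^2}+\frac{|z'|^2}4 .$$
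Let $W=-\frac14\lambda^3\lambda''|y|^2-\frac12\lambda^3z''\cdot y$. Then $\partial_t\Phi+|\nabla\Phi|^2=\lambda^{-2}(1-W)$, and
$$(i\partial_t+\Delta)\mathcal Tf=\lambda^{-2}\mathcal T\big[i\lambda^2\partial_tf+\Delta f-f+Wf\big]. \tag{2.3}$$
So $\mathcal TP$ solves the equation in (1.2) up to the error $\lambda^{-2}\mathcal T\mathcal R$, where
$$\mathcal R=i\lambda^2\partial_tP+\Delta P-P+|P|^2P+WP+i\lambda^2a(t,z+\lambda y)P .$$

We call $(\lambda,z,P)$ an *approximate bubble of exponent $\alpha$ at $x_*$* if these functions are smooth for small $\tau>0$ and, with $\nu=2\alpha-1$ and some $\ell>0$,
$$\lambda=\ell\tau^\alpha+O(\tau^{2\alpha}),\quad z=x_*+O(\tau^{2\alpha}),\quad P=Q+O_{\mathcal S}(\tau^{2\nu}),\quad\mathcal R=O_{\mathcal S}(\tau^\infty). \tag{2.4}$$
The first three remainders are required to keep their size under repeated application of $\tau\partial_\tau$. For instance, if a smooth time-independent $a$ vanishes near $x_*$, then $(\tau,x_*,Q)$ is an approximate bubble of exponent $1$.

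**Proposition 2.3.** *Let $\alpha\ge3/4$, $\alpha\neq1$, and let $g\in C_c^\infty(\mathbb R^2;\mathbb R)$ satisfy $(1-\alpha)g(x_*)>0$. For the gain $a=\tau^{4\alpha-3}g$, there is an approximate bubble of exponent $\alpha$ at $x_*$, with*
$$\ell^4=\frac{4Mg(x_*)}{\alpha(1-\alpha)(2\alpha-1)Y}. \tag{2.5}$$

*Proof.* **Step 1: Leading order.** Take $\lambda=\ell\tau^\alpha$ and $z=x_*$, and put $\beta=\alpha(1-\alpha)\ell^4$. Then
$$W=\tfrac14\beta\tau^{2\nu}|y|^2,\qquad\lambda^2\partial_t=-\ell^2\tau^\nu\,\tau\partial_\tau,\qquad\lambda^2a=\ell^2\tau^{3\nu}g .$$
Condition (2.5) says exactly that $g(x_*)Q-2\nu\beta\rho_1$ is orthogonal to $Q$. Hence there is $\rho_2\in\mathcal S$ with
$$L_-\rho_2=\ell^2\big(g(x_*)Q-2\nu\beta\rho_1\big).$$
For $P=Q+\beta\tau^{2\nu}\rho_1+i\tau^{3\nu}\rho_2$, we get $\operatorname{Re}\mathcal R=O(\tau^{4\nu})$ and $\operatorname{Im}\mathcal R=O(\tau^{3\nu+\alpha}+\tau^{5\nu})$. Note that $2\nu\ge\alpha$.

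**Step 2: Induction.** Let $\Gamma=\{i\alpha+j\nu:i,j\in\mathbb Z_{\ge0}\}$, a locally finite set. For $q\in\Gamma\cap[\alpha,\infty)$, taken in increasing order, we add
$$\tau^{2\nu+q}f_1+i\tau^{3\nu+q}f_2\ \text{ to }P,\qquad c\,\ell\tau^{\alpha+q}\ \text{ to }\lambda,\qquad\zeta\tau^{\alpha+q}\ \text{ to }z,$$
where $f_1,f_2\in\mathcal S$ are real, $c\in\mathbb R$ and $\zeta\in\mathbb R^2$. By Taylor's formula for $g$, at each stage $\tau^{-2\nu}\operatorname{Re}\mathcal R$ and $\tau^{-3\nu}\operatorname{Im}\mathcal R$ have asymptotic expansions in $\mathcal S$ with exponents in $\Gamma$.

Suppose that all their coefficients of order less than $q$ vanish, as is the case for $q=\alpha$. Call $F_1,F_2$ the coefficients of order $q$, and put $d_q=(\alpha+q)(\alpha+q-1)$. The correction leaves the lower orders unchanged and replaces $F_1,F_2$ by
$$\begin{aligned}&F_1-L_+f_1+\tfrac14c\,\ell^4\big(3\alpha(1-\alpha)-d_q\big)|y|^2Q-\tfrac12\ell^3d_q\,\zeta\cdot yQ,\\&F_2-L_-f_2-\ell^2(2\nu+q)f_1+2cL_-\rho_2 .\end{aligned}$$
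There is no resonance, because
$$d_q\ge2\alpha(2\alpha-1)\ge\tfrac34>\tfrac9{16}\ge3\alpha(1-\alpha).$$

Since $(y_iQ,\partial_jQ)=-\delta_{ij}M/2$, we can choose $\zeta$ so that the first line is orthogonal to $\ker L_+$. That line then vanishes for
$$f_1=f_1^0+c\,\ell^4\big(3\alpha(1-\alpha)-d_q\big)\rho_1,$$
with $f_1^0$ independent of $c$. Since $(\rho_1,Q)\neq0$, we can choose $c$ so that the second line is orthogonal to $Q$. Finally we choose $f_2$ so that it vanishes.

**Step 3: Summation.** Borel's lemma, in the Fréchet space $\mathcal S$, gives smooth $\lambda,z,P$ having these series as termwise differentiable asymptotic expansions. Comparison with the truncated series shows that $\mathcal R=O_{\mathcal S}(\tau^\infty)$. ∎

### 2.3 Exact profiles: end of the proof of Theorem 1.2

**Proposition 2.4.** *Let $a$ be a bounded gain. For each $k$, let $(\lambda_k,z_k,P_k)$ be an approximate bubble of exponent $\alpha_k\ge3/4$ at $x_k$. Assume that*
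$$|a|\lesssim\tau^{4\alpha_k-3}\ \text{ on }\operatorname{supp}\chi_k,\qquad|\lambda_k^{-1}-\lambda_l^{-1}|\lesssim\tau^{-1}\quad\text{for all }k,l. \tag{2.6}$$
*Set $U_k=\chi_k\mathcal T_kP_k$ and $U=\sum_kU_k$. Then for some $\tau_1>0$, (1.2) has a solution $\psi\in C([T-\tau_1,T);\mathcal H)$ with $\|\psi-U\|_{H^2}\lesssim\tau^{1/2}$.*

*Proof.* The cut-offs act on the tails of Schwartz functions. Hence each $U_k$ solves (1.2) up to $O(\tau^\infty)$ in $\mathcal H$. From (2.4) we also have
$$|\partial_tU_k-i\lambda_k^{-2}U_k|\lesssim\tau^{-1}\lambda_k^{-1}(1+|y|)^{-2}. \tag{2.7}$$
Choose smooth $\varphi_k\ge0$ with $\sum_k\varphi_k=1$ and $\varphi_k=1$ on $\operatorname{supp}\chi_k$. Put
$$h=\Big(\sum_k\varphi_k\lambda_k^{-1}\Big)^2,\qquad\mathcal N(w)^2=\int|\nabla w|^2+h|w|^2 .$$
Then $|\partial_th|\lesssim h/\tau$, and $|\nabla h|\lesssim\sqrt h/\tau$ by (2.6).

**Step 1: Bootstrap setting.** Let $t_j\uparrow T$, and let $\psi=\psi_j$ solve (1.2) backward from $\psi(t_j)=U(t_j)$. Let $\theta_k(t)$ be the continuous argument of $\int\psi\overline{U_k}$ that vanishes at $t_j$. Set
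$$R_k=e^{i\theta_k}U_k,\qquad R=\sum_kR_k,\qquad w=\psi-R.$$
Then $w(t_j)=0$ and $(w,iR_k)=0$. For $N$ large and then $\tau_1=\tau_1(N)$ small, we shall improve the bounds
$$\mathcal N(w)\le\tau^N,\qquad\|w\|_{H^2}\le1 \tag{2.8}$$
on any interval $[t_*,t_j]\subset[T-\tau_1,T)$ where they hold. On such an interval the $\theta_k$ are well defined and $C^1$. All constants below are independent of $j$ and $N$.

The operator $\mathcal Aw=-\Delta w-2|R|^2w-R^2\bar w$ is symmetric for $(\cdot,\cdot)$, and
$$i\partial_tw=\mathcal Aw-iaw+\sum_k\theta_k'R_k+\mathcal E. \tag{2.9}$$
Here $\mathcal E$ collects the $O(\tau^\infty)$ errors and the terms quadratic or cubic in $w$. Interpolation in (2.8) gives $\|w\|_{L^\infty}+\|\nabla w\|_{L^4}\lesssim\tau^{N/2}$. Therefore
$$\|\mathcal E\|_{H^1}\lesssim\tau^{3N/2-C},\qquad\|\mathcal E\|_{H^2}\lesssim\tau^{N/2-C}.$$
For $N$ large, terms of size $\tau^{3N/2-C}$ are smaller than every remainder in Step 2, and we omit them there.

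**Step 2: The degenerate directions.** Fix $k$, and drop it from $\lambda,\alpha,\nu$. Put $\delta=\tau^{N+\alpha}$, so that $\|w\|_{L^2(\operatorname{supp}\chi_k)}\lesssim\delta$. Recall that $\lambda^2\simeq\tau^{\nu+1}$ and that $|a|\lesssim\tau^{2\nu-1}$ on $\operatorname{supp}\chi_k$. For smooth $Z$ supported in $\operatorname{supp}\chi_k$, (2.9) gives
$$(w,iZ)'=(w,\,i\partial_tZ-\mathcal AZ-iaZ)-\theta_k'(R_k,Z)-(\mathcal E,Z). \tag{2.10}$$
We use this together with
$$i\partial_tR_k+\Delta R_k+|R_k|^2R_k+iaR_k=-\theta_k'R_k+O(\tau^\infty).$$
The choices $Z=R_k$ and $Z=iR_k$ give, respectively,
$$|\theta_k'|\lesssim\lambda^{-2}\delta,\qquad(w,R_k)'=-2(w,aR_k)=O(\tau^{2\nu-1}\delta). \tag{2.11}$$

For fixed $f\in\mathcal S$, write $\langle f\rangle_k=(w,e^{i\theta_k}\chi_k\mathcal T_kf)$. Integrate (2.11) from $t_j$ and use $P_k-Q=O(\tau^{2\nu})$. This gives
$$|\langle Q\rangle_k|+|\langle iQ\rangle_k|\lesssim\tau^{2\nu}\delta .$$
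If $(f,Q)=0$, then (2.10) with $Z=e^{i\theta_k}\chi_k\mathcal T_kf$, together with (2.3) and (2.11), yields
$$\langle if\rangle_k'=-\lambda^{-2}\langle Lf\rangle_k+O(\tau^{\nu-1}\delta).$$
Take $f=\Lambda Q$ and $f=\partial_lQ$, use (2.1), and integrate. We find
$$|\langle i\Lambda Q\rangle_k|+|\langle i\nabla Q\rangle_k|\lesssim\tau^\nu\delta.$$
Now take $f=i|y|^2Q$ and $f=iy_lQ$. The derivatives of $\langle|y|^2Q\rangle_k$ and $\langle yQ\rangle_k$ are then $O(\delta/\tau)$, and integration gains a factor $1/N$. Altogether,
$$\lambda_k^{-1}\Big(|\langle Q\rangle_k|+|\langle iQ\rangle_k|+|\langle|y|^2Q\rangle_k|+|\langle yQ\rangle_k|\Big)\lesssim(N^{-1}+\tau)\,\tau^N. \tag{2.12}$$

**Step 3: Energy estimate.** Let $\mathcal F(w)=((\mathcal A+h)w,w)$. By (2.9),
$$\begin{aligned}\tfrac12\mathcal F'={}&(hw,i\Delta w)+\tfrac12\int\partial_th\,|w|^2-((\mathcal A+h)w,\,aw+i\mathcal E)\\&+\operatorname{Re}\int R\,(ihR-\partial_tR)\,\bar w^2-\int\partial_t|R|^2\,|w|^2-\sum_k\theta_k'\,(w,(\mathcal A+h)iR_k).\end{aligned}$$
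The first line is $O(\tau^{2N-1})$, by the bounds on $h$ and $\mathcal E$ and because $|R|^2\lesssim h$. So are the next two integrals, by (2.7) and (2.11). Finally,
$$(\mathcal A+h)iR_k=i\big(-\Delta R_k-|R_k|^2R_k+\lambda_k^{-2}R_k\big)$$
is $O(\tau^{-1})$ in $L^2$, by (2.7) and the equation for $U_k$. The last sum is thus $O(\tau^{2N-1})$ too. Hence
$$|\mathcal F(w)|\lesssim N^{-1}\tau^{2N}. \tag{2.13}$$

For the lower bound, take a smooth partition $\eta_0^2+\dots+\eta_n^2=1$. For $k\ge1$, $\eta_k$ is a standard cut-off equal to $1$ on $B(z_k,b\lambda_k)$ and supported in $B(z_k,2b\lambda_k)$, where $b$ is a large constant. Up to $O(b^{-2}\mathcal N(w)^2)$, we have
$$\mathcal F(w)=\sum_{k=0}^n\mathcal F(\eta_kw),\qquad\mathcal N(w)^2=\sum_{k=0}^n\mathcal N(\eta_kw)^2 .$$
On $\operatorname{supp}\eta_0$ we have $3|R|^2\le h/2$, so $\mathcal F(\eta_0w)\ge\frac12\mathcal N(\eta_0w)^2$.

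For $k\ge1$, write $\eta_kw=e^{i\theta_k}\mathcal T_k\varepsilon_k$. On $\operatorname{supp}\eta_k$ we have $\lambda_k|\nabla\Phi_k|\lesssim b\tau^{\nu_k}$. So, as $\tau\to0$,
$$\lambda_k^2\mathcal F(\eta_kw)=(L\varepsilon_k,\varepsilon_k)+o(1)\|\varepsilon_k\|_{H^1}^2,\qquad\lambda_k^2\mathcal N(\eta_kw)^2=(1+o(1))\|\varepsilon_k\|_{H^1}^2 .$$
Moreover $(\varepsilon_k,f)=\langle f\rangle_k+O(b^{-1}\lambda_k\mathcal N(w))$ for $f\in\mathcal S$. Fix $b$ large. Lemma 2.1, (2.12) and (2.13) give
$$\mathcal N(w)^2\le C(N^{-1}+\tau)\,\tau^{2N}\le\tfrac14\tau^{2N}.$$

**Step 4: The $H^2$ bound.** We use a modified energy, in the spirit of [PTV17]. By (2.9), $(i\partial_t+\Delta)w$ is continuous with values in $\mathcal H$, on which the free group preserves $\|\Delta\cdot\|$. Hence
$$(\|\Delta w\|^2)'=2\operatorname{Im}\int\bar R^2(\Delta w)^2+O(1).$$
Let $J=\operatorname{Re}\int\bar R^2\,\nabla w\cdot\nabla w$. Since $\partial_tw=i\Delta w+O_{L^2}(\tau^{N-C})$, an integration by parts gives
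$$J'=2\operatorname{Im}\int\bar R^2(\Delta w)^2+O(1).$$
Thus $\|\Delta w\|^2\le|J|+C\tau\lesssim\tau$. Both bounds in (2.8) are improved.

**Step 5: Passage to the limit.** By continuity, $\psi_j$ exists on $[T-\tau_1,t_j]$. By (2.11), $|\theta_k|\lesssim\tau^{N-C}$, so $\|\psi_j-U\|_{H^2}\lesssim\tau^{1/2}$ uniformly in $j$. On compact time intervals, $\partial_t\psi_j$ is bounded in $L^2$. A subsequence therefore converges in $H^{3/2}(\Omega)$, locally uniformly in time. The limit solves (1.2) and satisfies the same bound. Duhamel's formula shows that it is continuous with values in $\mathcal H$. ∎

By (2.4), the solution of Proposition 2.4 satisfies (P1), (P2) and
$$\|\nabla\psi\|_{L^2(B_k)}\sim\sqrt M/\lambda_k .$$
The gains below depend on time only through $\tau$, so any $T\le\tau_1$ is allowed.

*Proof of Theorem 1.2.* Extend $a$ to a function in $C_c^\infty(\mathbb R^2)$. If $a(x_k)>0$, use Proposition 2.3 with $\alpha=3/4$. Then $\ell^4=128Ma(x_k)/(3Y)$, that is, $\sqrt M/\ell=C_*(a(x_k))$.

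If $x_k\notin\operatorname{supp}a$, use $(\tau,x_k,Q)$, and decrease $r$ so that $a=0$ on $\operatorname{supp}\chi_k$. By (P2), changing $r$ does not affect the conclusion. All exponents are at most $1$, so (2.6) holds and Proposition 2.4 applies. ∎

*Proof of Theorem 1.4(2).* For $\alpha=1$, take $a=0$ in Theorem 1.2. Otherwise, choose $g\in C_c^\infty(\omega)$ equal to $\operatorname{sign}(1-\alpha)$ near every $x_k$, and let $a=\tau^{4\alpha-3}g$. Apply Proposition 2.3 at $x_1$ and translate the bubble to the other points. This changes $\mathcal R$ by $O_{\mathcal S}(\tau^\infty)$ only. All the $\lambda_k$ coincide, so (2.6) holds and Proposition 2.4 applies. ∎

### 2.4 Localization at a blow-up point: end of the proof of Theorem 1.4

Let $\psi$ be any profile, for a bounded gain $a$. Fix $k$, translate so that $x_k=0$, and put $u=\chi_k\psi$ and $a_0(t)=a(t,0)$. On $\mathbb R^2$,
$$i\partial_tu+\Delta u+|u|^2u+iau=F:=[\Delta,\chi_k]\psi+(\chi_k^3-\chi_k)|\psi|^2\psi .$$
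The source is supported in $\mathcal C=\{r\le|x|\le2r\}$. By (P2), $\partial_t\psi$ is bounded in $L^2(\mathcal C)$. Then (P1) and interpolation give
$$\|\psi\|_{L^2(\mathcal C)}\lesssim\tau,\qquad\|\psi\|_{H^1(\mathcal C)}+\|F\|\lesssim\tau^{1/2}.$$
With $j=\operatorname{Im}(\bar u\nabla u)$ and $\phi(t,x)$ real and smooth, the local mass and momentum identities become
$$\Big(\int\phi|u|^2\Big)'=\int(\partial_t\phi-2a\phi)|u|^2+2\int\nabla\phi\cdot j+O\big(\tau^{3/2}\|\phi\|_{L^\infty(\mathcal C)}\big), \tag{2.14}$$
$$\begin{aligned}\Big(\int\nabla\phi\cdot j\Big)'={}&\int(\nabla\partial_t\phi-2a\nabla\phi)\cdot j+2\int\nabla^2\phi(\nabla u,\nabla\bar u)\\&-\frac12\int\Delta\phi\,|u|^4-\frac12\int\Delta^2\phi\,|u|^2+O\big(\tau\|\phi\|_{C^2(\mathcal C)}\big).\end{aligned} \tag{2.15}$$
Introduce
$$m=\|u\|^2,\quad K=\|\nabla u\|^2,\quad p=\tfrac14\|u\|_{L^4}^4,\quad E=\tfrac12K-p,$$
$$H=H(u),\quad V=\int|x|^2|u|^2,\quad D=\int x\cdot j .$$
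By (P1), $m\to M$ and $V\to0$. By (P2), $K=\|\nabla\psi\|_{L^2(B_k)}^2+O(1)$. We also have $p+H\lesssim K$ and the uncertainty inequality $KV\ge m^2$.

**Lemma 2.5.** *As $t\to T$,*
$$H=E+\mu p,\qquad\mu=2\int_t^Ta_0+O\Big(\tau^2+\int_t^T\sqrt V\Big), \tag{2.16}$$
$$V'=4D+O(V+\tau^{3/2}),\qquad D'=4E+O(\sqrt{HV}+\tau), \tag{2.17}$$
$$E'=2a_0p+O\big(1+H+(\tau+\sqrt V)p\big), \tag{2.18}$$
$$\sqrt{V(t)}\le\int_t^T\sqrt{8H}+C\tau. \tag{2.19}$$

*Proof.* By definition $\mu=1-M/m$. From (2.14), $m'=-2a_0m+O(\sqrt V+\tau^{3/2})$, and (2.16) follows.

The identities (2.17) are (2.14) and (2.15) for $\phi=|x|^2/2$, with Lemma 2.2(1) applied to $X=ax$. The same lemma gives $D^2\le2HV$. Hence $|(\sqrt{V+\tau^2})'|\le\sqrt{8H}+C$, which gives (2.19).

Next,
$$E'=\int a(|u|^4-|\nabla u|^2)+O(1)=2a_0(p-E)+O\Big(1+\int|x|(|\nabla u|^2+|u|^4)\Big).$$
We claim that the last integral is $O(\sqrt VK+H)$. This is clear unless $H/K$ is small. In that case $\varepsilon$ is small in (2.2), so a fixed fraction of the mass lies in $B(z,\lambda)$. Together with $KV\ge m^2$, this gives $|z|+\lambda\lesssim\sqrt V$. Since $|x|\lesssim\min(|x|,1)$ on $\operatorname{supp}u$, the integral is at most $C\lambda^{-2}(|z|+\lambda+\|\varepsilon\|_{H^1}^2)$, which proves the claim.

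Finally, $|E|\lesssim H+\tau p$ and $K\lesssim p+H$ by (2.16). This gives (2.18). ∎

*Proof of Theorem 1.4(1).* Suppose that $K\le\kappa\tau^{-3/2}$ near $T$, for some $\kappa>0$. We must show that $\kappa\ge C_*(A)^2$.

By (2.18) and (2.16), $|E|+H\lesssim\tau^{-1/2}$. In particular $2p=K+O(\tau^{-1/2})$. Using the same two relations again, we get successively
$$E'\le(A\kappa+o(1))\tau^{-3/2},\qquad E\le(2A\kappa+o(1))\tau^{-1/2},\qquad H\le(3A\kappa+o(1))\tau^{-1/2}.$$
Then (2.19) gives
$$V\le\Big(\frac{128}3A\kappa+o(1)\Big)\tau^{3/2}.$$
Since $K\ge m^2/V$, we have $H/K\to0$, so $\varepsilon\to0$ in (2.2). Now
$$KV=\frac{m^2}M\int\Big|y+\frac z\lambda\Big|^2|Q+\varepsilon|^2\,dy$$
is bounded, so $z/\lambda$ is bounded. As $\int|y+y_0|^2Q^2\ge Y$ for every $y_0$, Fatou's lemma gives $\liminf KV\ge MY$. Thus $\frac{128}3A\kappa^2\ge MY$, as required. ∎

### 2.5 A monotonicity formula: proof of Theorem 1.3

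We keep the notation of Section 2.4. Now $a_0$ is a constant, and $\mu=(2a_0+o(1))\tau$.

Suppose first that $a_0<0$. Near $T$ we have $0\le H\le E$ and $E'\le-|a_0|p+C(1+E)$. So $E$ and $H$ are bounded, and $K=2E+2p$ is integrable. But (2.19) then gives $V\lesssim\tau^2$, hence $K\gtrsim\tau^{-2}$. This is a contradiction.

From now on, $a_0>0$.

**Step 1: Integrability of the energy.** By (2.16) and (2.18), $E'\ge a_0p-C(1+E)$, so $E$ is bounded below. Choose $C_1\ge1$ such that $G=E+C_1\ge1$. Then $H\le G+3a_0\tau p$ and, since $V\to0$,
$$G'\ge a_0p-CG,\qquad D'\ge3G-C-o(1)\sqrt{\tau p}. \tag{2.20}$$
Let $t_1<t_2<T$, with $t_1$ close to $T$. We have $(t_2-t)\sqrt{\tau p}\le\tau+(t_2-t)^2p$. An integration by parts gives
$$a_0\int_{t_1}^{t_2}(t_2-t)^2p\le\int_{t_1}^{t_2}(t_2-t)^2(G'+CG)\le C\int_{t_1}^{t_2}(t_2-t)G .$$
Taylor's formula and (2.20) therefore yield
$$\int_{t_1}^{t_2}D\ge(t_2-t_1)D(t_1)+\frac52\int_{t_1}^{t_2}(t_2-t)G-C(T-t_1)^2 .$$
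By (2.17), the left side is at most $\frac14V(t_2)+C(T-t_1)$. Also $G\ge\frac45G(t_1)$ on $[t_1,T)$, because $e^{Ct}G$ is nondecreasing. Letting $t_2\to T$, we find that $D+\tau G\le C$ near $T$.

On the other hand, (2.20) gives
$$(D+\tau G)'\ge G+\tfrac12a_0\tau p-C .$$
So $G$, $\tau p$ and $H$ are integrable up to $T$, and $D+\tau G$ is bounded. As $\tau G\lesssim\int_t^TG$, the function $D$ is bounded. Finally, (2.19) and the Cauchy–Schwarz inequality give $V\lesssim\tau$.

**Step 2: Monotonicity.** We now have $\mu=2a_0\tau(1+O(\tau^{1/2}))$ and $\tau p\lesssim1+H$. So (2.18) becomes
$$\tau E'=H-E+O\big(\tau^{1/2}(1+H)\big).$$
Let $\sigma=-\log\tau$, let a dot denote $d/d\sigma$, and set
$$\mathsf v=\tau^{-3/2}V,\qquad\mathsf d=\tau^{-1/2}D,\qquad\mathsf e=\tau^{1/2}E,\qquad\mathsf h=\tau^{1/2}H .$$
Write $\equiv$ for equality up to a function in $L^1(d\sigma)$. By Step 1, both $\tau^{1/2}$ and $\tau(1+H)$ are such functions. Hence
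$$\dot{\mathsf v}\equiv\tfrac32\mathsf v+4\mathsf d,\qquad\dot{\mathsf d}\equiv\tfrac12\mathsf d+4\mathsf e,\qquad\dot{\mathsf e}\equiv\mathsf h-\tfrac32\mathsf e .$$
Put
$$\tilde u=e^{3i|x|^2/(16\tau)}u,\qquad\mathsf g=\mathsf e+\tfrac38\mathsf d+\tfrac3{64}\mathsf v.$$
Combining the three equations and expanding $H(\tilde u)$, we obtain
$$\dot{\mathsf g}\equiv\mathsf h+\tfrac38\mathsf d+\tfrac9{128}\mathsf v=\tau^{1/2}H(\tilde u)=:\mathsf q\ \ge0 . \tag{2.21}$$
Thus $\mathsf g$ has a limit $\mathsf g_\infty\in(-\infty,+\infty]$.

To see that it is finite, let $\mathsf w=\frac32\mathsf v+4\mathsf d$. Then
$$\dot{\mathsf v}\equiv\mathsf w,\qquad\dot{\mathsf w}\equiv\tfrac12\mathsf w+\tfrac34\mathsf v+16\mathsf g.$$
With $r_\pm=(1\pm\sqrt{13})/4$ and $\mathsf y=\mathsf w-r_-\mathsf v$, this reads
$$\dot{\mathsf y}\equiv r_+\mathsf y+16\mathsf g,\qquad\dot{\mathsf v}\equiv r_-\mathsf v+\mathsf y .$$
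Step 1 gives $|\mathsf y|\lesssim e^{\sigma/2}$, and $r_+>1/2$. So the first equation can be integrated from $+\infty$, and $\mathsf y\to-16\mathsf g_\infty/r_+$. If $\mathsf g_\infty=+\infty$, the second equation would make $\mathsf v$ negative. Hence $\mathsf g_\infty$ is finite and $\mathsf q\in L^1(d\sigma)$.

Since $r_-<0$, the function $\mathsf v$ has a limit $\mathsf v_\infty$, with $\mathsf w\to0$ and $\mathsf g_\infty=-\frac3{64}\mathsf v_\infty$. It follows that
$$\mathsf d\to-\tfrac38\mathsf v_\infty,\qquad\mathsf e\to\tfrac3{64}\mathsf v_\infty,\qquad\mathsf h=\mathsf q+\tfrac9{128}\mathsf v_\infty+o(1). \tag{2.22}$$
Using $H-E=\mu p$ and $K=2p+2E$, we deduce
$$\tau^{3/2}K=(1+o(1))\Big(\kappa+\frac{\mathsf q}{a_0}\Big)+o(1),\qquad\kappa:=\frac{3\mathsf v_\infty}{128a_0}. \tag{2.23}$$
Since $\liminf\mathsf q=0$ and $KV\ge m^2$, we have $\kappa>0$. Consequently $K\gtrsim\tau^{-3/2}$ and $H/K\lesssim\tau$.

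**Step 3: Convergence of the speed.** By (2.15) with $\phi=x_l$ and Lemma 2.2(1), $|(\int j)'|\lesssim1+\sqrt H$. So $\int j$ is bounded, and (2.14) gives $\int x|u|^2=O(\tau)$.

Consider the rescaled density $\varrho_\sigma(\xi)=\tau^{3/2}|u(t,\tau^{3/4}\xi)|^2$. Its second moment $\mathsf v$ is bounded, and its first moment tends to $0$. By (2.2),
$$\big\|\varrho_\sigma-l^{-2}Q^2((\cdot-\zeta)/l)\big\|_{L^1}\to0,\qquad l=\tau^{-3/4}\lambda\lesssim1,\qquad\zeta=\tau^{-3/4}z .$$
The second moment shows that $\zeta$ is bounded. The first moment then shows that $\zeta\to0$.

Let $\tilde\jmath=\operatorname{Im}(\bar{\tilde u}\nabla\tilde u)=j+\frac3{8\tau}x|u|^2$. For $\phi_0\in C_c^\infty$ and $\phi=\phi_0(x/\tau^{3/4})$, (2.14) reads
$$\Big(\int\phi|u|^2\Big)'=2\int\nabla\phi\cdot\tilde\jmath+O(1).$$
Lemma 2.2(1), applied to $\tilde u$, gives
$$\Big|\frac d{d\sigma}\int\phi_0\,\varrho_\sigma\Big|\lesssim\sqrt{\mathsf q}+\tau .$$

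Given any $\sigma_i\to\infty$, choose $\hat\sigma_i\in[\sigma_i,\sigma_i+1]$ with $\mathsf q(\hat\sigma_i)\to0$. By (2.23), $l(\hat\sigma_i)^2\to M/\kappa$. Since $\mathsf q\in L^1$, the last estimate shows that $\varrho_{\sigma_i}-\varrho_{\hat\sigma_i}\rightharpoonup0$. Hence $l(\sigma_i)^2\to M/\kappa$ as well. We have proved that
$$\tau^{3/2}K\to\kappa,\qquad\mathsf q\to0,\qquad z=o(\tau^{3/4}). \tag{2.24}$$

**Step 4: Identification of the constant.** We show that the bubble carries all of the variance. Apply (2.2) to $\tilde u$, noting that $|\tilde u|=|u|$ and $\|\nabla\tilde u\|^2=K+O(\tau^{-1/2})$. By (2.24), its parameters satisfy
$$\tilde\lambda^2\sim(M/\kappa)\tau^{3/2},\qquad\tilde z=o(\tau^{3/4}),\qquad\|\tilde\varepsilon\|_{H^1}^2=o(\tau).$$
Let $\mathcal O=\{|x|>\tau^{1/2}\}$, $\mathsf v_{\rm in}=MY/\kappa$ and $\mathsf v_{\rm out}=\mathsf v_\infty-\mathsf v_{\rm in}$. The decay of $Q$ gives
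$$\int_{\mathcal O}|u|^2=o(\tau),\qquad\int_{\mathcal O}\big(|\nabla\tilde u|^2+|u|^4\big)=o(\tau^{-1/2}),\qquad\int_{\mathcal O^c}|x|^2|u|^2=(\mathsf v_{\rm in}+o(1))\tau^{3/2}.$$
Since $|\nabla u|=|\nabla\tilde u-\frac{3i}{8\tau}x\tilde u|$, it follows that
$$\int_{\mathcal O}|\nabla u|^2=\Big(\frac9{64}\mathsf v_{\rm out}+o(1)\Big)\tau^{-1/2},\qquad\int_{\tau^{1/2}<|x|<2\tau^{1/2}}|\nabla u|^2=o(\tau^{-1/2}).$$

Take $\phi_0\in C_c^\infty(B(0,2))$ equal to $|x|^2/2$ on $B(0,1)$. Put $\phi=\tau\phi_0(x/\tau^{1/2})$ and $D_{\rm in}=\int\nabla\phi\cdot j$. We compute $D_{\rm in}$ in two ways.

First, $|\nabla\phi|\lesssim|x|$, so Lemma 2.2(1) for $\tilde u$ gives
$$D_{\rm in}=\int\nabla\phi\cdot\tilde\jmath-\frac3{8\tau}\int x\cdot\nabla\phi\,|u|^2=\Big(-\frac38\mathsf v_\infty+\frac38\mathsf v_{\rm out}+o(1)\Big)\tau^{1/2}.$$

Second, we use (2.15). The functions $\nabla\partial_t\phi=O(\tau^{-1/2})$ and $\Delta^2\phi=O(\tau^{-1})$ are supported in $\{\tau^{1/2}\le|x|\le2\tau^{1/2}\}$. The damping term is $O(\sqrt{HV})=O(\tau^{1/2})$. With (2.22), we obtain
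$$D_{\rm in}'=4E-2\int_{\mathcal O}|\nabla u|^2+o(\tau^{-1/2})=\Big(\frac3{16}\mathsf v_\infty-\frac9{32}\mathsf v_{\rm out}+o(1)\Big)\tau^{-1/2}.$$
Since $D_{\rm in}\to0$, integration from $T$ gives
$$D_{\rm in}=\Big(-\frac38\mathsf v_\infty+\frac9{16}\mathsf v_{\rm out}+o(1)\Big)\tau^{1/2}.$$

The two expressions agree only if $\mathsf v_{\rm out}=0$. Thus $\kappa\mathsf v_\infty=MY$, and the definition of $\kappa$ in (2.23) gives $\kappa=C_*(a_0)^2$. The asserted speed follows from (2.24). The convergence to $Q$ follows from (2.2), (2.24) and $H/K\to0$. ∎

## A Appendix

*Proof of Lemma 2.1.* Suppose that $f$ is orthogonal to $Q$, $iQ$, $Z$, $y_1Q$ and $y_2Q$. Then $(Lf,f)\ge0$. If equality holds, then $\operatorname{Im}f=0$ and $L_+f\in\mathbb RQ$, so $f\in\operatorname{span}(\Lambda Q,\partial_1Q,\partial_2Q)$. Since $(\Lambda Q,Z)\neq0$ and $(\partial_jQ,y_jQ)\neq0$, this forces $f=0$.

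The form $(Lf,f)$ is a compact perturbation of $\|f\|_{H^1}^2$. It is therefore coercive on this subspace of finite codimension. The general inequality follows by projecting onto the subspace. ∎

*Proof of Lemma 2.2.* On $\{u\ne0\}$,
$$|\nabla u|^2=|\nabla|u||^2+\frac{|\operatorname{Im}(\bar u\nabla u)|^2}{|u|^2}.$$
Since $H(|u|)\ge0$, the integral of the last term is at most $2H(u)$. Part 1 follows from the Cauchy–Schwarz inequality.

For part 2, by homogeneity and scaling we may assume $\|u\|^2=\|\nabla u\|^2=M$. The claim is trivial unless $H(u)$ is small. In that case, the variational characterization of $Q$ shows that $u$ is $H^1$-close to $Q$ up to phase and translation (see [Wei83, MR05]). By the implicit function theorem, we can choose $\gamma$ and $z$ so that $\varepsilon$ is small and $(\varepsilon,iQ)=(\varepsilon,y_jQ)=0$.

The normalization gives $|(\varepsilon,Q)|+|(\varepsilon,\Delta Q)|\lesssim\|\varepsilon\|_{H^1}^2$. Expanding the sum of the energy and half the mass at its critical point $Q$, we get
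$$H(u)=\tfrac12(L\varepsilon,\varepsilon)+O(\|\varepsilon\|_{H^1}^3).$$
Lemma 2.1 with $Z=\Delta Q$ gives (2.2). ∎

## References

[Ban04] V. Banica, Remarks on the blow-up for the Schrödinger equation with critical mass on a plane domain, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5) 3 (2004).

[BGT03] N. Burq, P. Gérard, N. Tzvetkov, Two singular dynamics of the nonlinear Schrödinger equation on a plane domain, *Geom. Funct. Anal.* 13 (2003).

[Dar12] M. Darwich, Blowup for the damped $L^2$-critical nonlinear Schrödinger equation, *Adv. Differential Equations* 17 (2012).

[Din21] V. D. Dinh, Blow-up criteria for linearly damped nonlinear Schrödinger equations, *Evol. Equ. Control Theory* 10 (2021).

[Fib01] G. Fibich, Self-focusing in the damped nonlinear Schrödinger equation, *SIAM J. Appl. Math.* 61 (2001).

[FP99] G. Fibich, G. Papanicolaou, Self-focusing in the perturbed and unperturbed nonlinear Schrödinger equation in critical dimension, *SIAM J. Appl. Math.* 60 (1999).

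[GL25] L. Gagnon, K. Le Balc'h, Control of blow-up profiles for the mass-critical focusing nonlinear Schrödinger equation on bounded domains, arXiv:2504.12901.

[God11] N. Godet, Blow-up in several points for the nonlinear Schrödinger equation on a bounded domain, *Differential Integral Equations* 24 (2011).

[HLZ23] Y. Hu, Y. Lee, S. Zheng, Damped nonlinear Schrödinger equation with Stark effect, arXiv:2306.05931.

[Kwo89] M. K. Kwong, Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\mathbb R^n$, *Arch. Rational Mech. Anal.* 105 (1989).

[LMR16] S. Le Coz, Y. Martel, P. Raphaël, Minimal mass blow up solutions for a double power nonlinear Schrödinger equation, *Rev. Mat. Iberoam.* 32 (2016).

[Mer90] F. Merle, Construction of solutions with exactly $k$ blow-up points for the Schrödinger equation with critical nonlinearity, *Comm. Math. Phys.* 129 (1990).

[Mer93] F. Merle, Determination of blow-up solutions with minimal mass for nonlinear Schrödinger equations with critical power, *Duke Math. J.* 69 (1993).

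[MR05] F. Merle, P. Raphaël, The blow-up dynamic and upper bound on the blow-up rate for critical nonlinear Schrödinger equation, *Ann. of Math.* 161 (2005).

[PTV17] F. Planchon, N. Tzvetkov, N. Visciglia, On the growth of Sobolev norms for NLS on 2- and 3-dimensional manifolds, *Anal. PDE* 10 (2017).

[RS11] P. Raphaël, J. Szeftel, Existence and uniqueness of minimal blow-up solutions to an inhomogeneous mass critical NLS, *J. Amer. Math. Soc.* 24 (2011).

[SZ20] Y. Su, D. Zhang, On the multi-bubble blow-up solutions to rough nonlinear Schrödinger equations, arXiv:2012.14037.

[Wei83] M. I. Weinstein, Nonlinear Schrödinger equations and sharp interpolation estimates, *Comm. Math. Phys.* 87 (1983).

[Wei85] M. I. Weinstein, Modulational stability of ground states of nonlinear Schrödinger equations, *SIAM J. Math. Anal.* 16 (1985).
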